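# Concave Pareto fronts under ideal-symmetric cones: a threshold at one third

Claude

*Autonomous unpublished manuscript*

**Abstract** Engau's variable preference model compares outcomes by ideal-symmetric cones whose width depends on a parameter $0<\gamma\le 1$. This paper studies the model on concave Pareto fronts with $m\ge2$ criteria that are complete, meaning that they meet every nonnegative ray from the ideal point. For $1/3<\gamma<1$, every open subset of $\mathbb R^{m-1}$ is shown to be diffeomorphic to the nondominated set of a smooth, positively curved front of this kind. Both ends of the interval are sharp: for $\gamma\le1/3$ and for $\gamma=1$, the nondominated set of a complete concave front never encloses a dominated outcome. If $m\ge3$, then every product of a line and an open subset of $\mathbb R^{m-2}$ still occurs for these values. It is also shown that the $(m-2)$-dimensional boundary of the front suffices to test nondominance, and that for $m\ge3$ no set of smaller dimension suffices in general.

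**Keywords** Multicriteria optimization · Variable domination structures · Ideal-symmetric cones · Concave Pareto fronts · Connectedness

## 1 Introduction

A preference model in multicriteria optimization should reduce the Pareto set to a smaller set that a decision maker can survey. It therefore matters which shapes this smaller set can take, and which comparisons are needed to recognize its elements.

For the constant domination cones of Yu (1974), the nondominated set of a convex problem is known to be connected (Naccache 1978) and contractible (Luc 1985) under suitable assumptions. Variable domination structures have been studied by scalarization (Chen and Yang 2002; Eichfelder 2011), by optimality conditions for Bishop–Phelps cones (Eichfelder and Ha 2013), and by evolutionary algorithms (Hirsch et al. 2011; Shukla and Braun 2013). Surveys are given by Wiecek (2007) and Eichfelder (2014).

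The closest earlier work is that of Engau (2008). With the ideal point placed at the origin, his model assigns to an outcome $y$ the cone

$$D_\gamma(y)=\{d\in\mathbb R^m:\langle d,y\rangle\ge\gamma\|d\|\,y_{\min}\},\qquad y_{\min}=\min_i y_i .$$

His Theorem 2 treats concave fronts for $m=2$ and $\gamma=1$, where one comparison with a lexicographic optimum decides nondominance. In each of the three examples that he solves with this model, the nondominated set is a single arc in the middle of the front. He notes that the proof is confined to two criteria (Remark 12), suggests lowering $\gamma$ to reduce the nondominated set, and asks for generalizations in both directions. No such generalization for concave fronts appears to be available.

The purpose of this paper is to determine how far these findings extend. The following is proved for concave fronts that meet every nonnegative ray from the ideal point.

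- The partially ideal Pareto outcomes, which form a set of dimension $m-2$, suffice to test nondominance (Proposition 1). For every $m\ge3$ and $0<\gamma\le1$, there is a quadric front for which an open set of them is indispensable (Theorem 1).
- If $\gamma\le1/3$ or $\gamma=1$, then the nondominated set encloses no dominated outcome. In particular, it is empty or a single arc if $m=2$ (Theorem 2).
- If $1/3<\gamma<1$, then every open subset of $\mathbb R^{m-1}$ occurs as a nondominated set, up to diffeomorphism. For the other values of $\gamma$ and $m\ge3$, every set $U\times\mathbb R$ with $U\subset\mathbb R^{m-2}$ open occurs (Theorem 3).

Thus, an arbitrarily small decrease of $\gamma$ from $1$ permits infinitely many components already for two criteria, and the guarantee of a single arc returns exactly at $\gamma=1/3$.

Section 2 fixes the terminology, and Sect. 3 treats tests for nondominance. Section 4 derives the restriction on the nondominated set, and Sect. 5 constructs the fronts that show its sharpness. Two explicit examples follow in Sect. 6, and Sect. 7 concludes.

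## 2 Terminology and definitions

Let $m\ge2$ and $0<\gamma\le1$. The norm is Euclidean, $e^i$ is the $i$th unit vector, $\mathbb R^m_+$ is the nonnegative orthant, and inequalities between vectors are componentwise. Smooth means $C^\infty$. The ideal point is always the origin.

For $y\in\mathbb R^m_+$, the set $D_\gamma(y)$ is a closed convex cone that contains $\mathbb R^m_+$ (Engau 2008, Proposition 4), and $D_\gamma(\lambda y)=D_\gamma(y)$ for $\lambda>0$.

**Definition 1** A point $x$ *dominates* $y$ if $x\ne y$ and $y-x\in D_\gamma(y)$. An outcome $y\in Y\subset\mathbb R^m_+$ is *nondominated* if no $x\in Y$ dominates it.

This is Engau's notion. Eichfelder (2011, 2014) calls such outcomes minimal elements.

**Definition 2** A *gauge* is a continuous, convex, positively homogeneous function $\psi:\mathbb R^m_+\to\mathbb R$ such that $\psi(x)<\psi(y)$ whenever $x\le y$ and $x\ne y$. The set

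$$F=\{y\in\mathbb R^m_+:\psi(y)=1\}$$

is called a *complete concave front*, and $\partial F=\{y\in F:y_{\min}=0\}$ is its *rim*. The gauge and the front are *regular* if $\psi$ extends smoothly to a neighborhood of $\mathbb R^m_+\setminus\{0\}$ and the Hessian of $\psi^2$ is positive definite on $\mathbb R^m_+\setminus\{0\}$.

**Assumption 1** The outcome set satisfies $F\subset Y\subset F+\mathbb R^m_+$ for a complete concave front $F$.

*Remark 1* Under Assumption 1, $F$ is the compact Pareto set of $Y$, and $F-\mathbb R^m_+$ is convex. Thus $F$ is concave in Engau's sense, and its rim consists of the partially ideal Pareto outcomes. For $m=2$, every compact concave Pareto set that meets both axes and avoids the origin is the graph of a continuous, strictly decreasing concave function, and hence is complete. For $m\ge3$, completeness is an additional assumption.

*Remark 2* Let $\Delta=\{u\in\mathbb R^m_+:\langle n,u\rangle=1\}$ for some $n>0$. Radial projection $u\mapsto u/\psi(u)$ maps the simplex $\Delta$ homeomorphically onto $F$. For a smooth gauge,

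$$\nabla^2\psi(y)\,y=0\qquad\text{and}\qquad\nabla^2(\psi^2)=2\psi\nabla^2\psi+2\nabla\psi\nabla\psi^T .$$

Hence, a smooth gauge is regular if and only if its restriction to $\Delta$ has a positive definite Hessian. Equivalently, all principal curvatures of $F$ are positive.

## 3 Tests for nondominance

For $y>0$, every $x\in y-D_\gamma(y)$ satisfies $\langle x,y\rangle\le\|y\|^2$, so $(y-D_\gamma(y))\cap\mathbb R^m_+$ is compact. Define

$$T(y)=\{x\in y-D_\gamma(y):x_{\min}=0\},\qquad \sigma(y)=\max\{\psi(x):x\in T(y)\}.$$

The function $\sigma$ is positively homogeneous. It depends only on the values of $\psi$ on the boundary of the orthant, which is the basis of the constructions in Sect. 5.

The first result extends the chord argument in the proof of Engau's Theorem 2.

**Proposition 1** *Let $F$ be a complete concave front. Every rim point is dominated by another rim point. For $y\in F\setminus\partial F$, the following are equivalent.*

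(i) *$y$ is dominated by an outcome in $Y$.*

(ii) *$\sigma(y)\ge1$.*

(iii) *$y$ is dominated by a point of $\partial F$.*

*Proof* If $y\in F$ and $y_i=0$, then $e^i/\psi(e^i)$ dominates $y$.

Let $y>0$ be dominated by $x\in Y$. The ray from $y$ through $x$ leaves the orthant at a point $x'\in T(y)$. Since $\psi(y)=1\le\psi(x)$, convexity gives $\psi(x')\ge1$. Thus (i) implies (ii).

If $x'\in T(y)$ and $\psi(x')\ge1$, then $\lambda=1/\psi(x')$ satisfies $\lambda x'\in\partial F$ and

$$y-\lambda x'=\lambda(y-x')+(1-\lambda)y\in D_\gamma(y).\tag{1}$$

Thus (ii) implies (iii), which clearly implies (i). □

Outcomes outside $F$ are dominated because $\mathbb R^m_+\subset D_\gamma(y)$. Hence, the nondominated set depends only on $F$ and $\gamma$, and it is denoted by $N_\gamma(F)$. By (iii) and compactness of the rim, it is an open subset of $F\setminus\partial F$. By (ii), radial projection identifies it with

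$$\{u\in\Delta:u>0,\ \sigma(u)<\psi(u)\}.\tag{2}$$

**Definition 3** A set $S\subset Y$ is a *test set* if every dominated point of $F$ is dominated by a point of $S$.

The rim is a test set, and for $m=2$ it consists of the two lexicographic optima. The next theorem shows that its dimension cannot be lowered, even if the test set may depend on $F$ and $\gamma$.

**Theorem 1** *Let $m\ge3$ and $0<\gamma\le1$, and let $F$ be the regular front with gauge $\psi_\varepsilon(y)=\sum_iy_i+\varepsilon\|y\|$. If $\varepsilon>0$ is sufficiently small, then some nonempty relatively open subset of $\partial F$ is contained in every test set.*

*Proof* Let $\Delta$ be the standard simplex and $c$ its barycenter. For $u$ in its relative interior and $v$ on its relative boundary, put $y=u/\psi_\varepsilon(u)$, $x=v/\psi_\varepsilon(v)$, and

$$\Phi_\varepsilon(u,v)=\frac{\langle y-x,y\rangle}{\|y-x\|}-\gamma y_{\min}.$$

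Then $x$ dominates $y$ if and only if $\Phi_\varepsilon(u,v)\ge0$. Since $u-v$ is orthogonal to $c$,

$$\Phi_0(u,v)=\Big\langle\frac{u-v}{\|u-v\|},\,u-c\Big\rangle-\gamma u_{\min}.$$

For $u\ne c$, this function has a unique maximizer $v_0(u)$, namely the point where the ray from $u$ through $c$ leaves $\Delta$. The maximum is $M_0(u)=\|u-c\|-\gamma u_{\min}$.

Choose $u^*=c+\mu(e^1-e^2)$ with $\sqrt2\,\mu=\gamma(1/m-\mu)$. Then $M_0(u^*)=0$, and $u_{\min}=u_2$ near $u^*$. The point $v^*=v_0(u^*)=c-(e^1-e^2)/m$ lies in the relative interior of a facet. Thus $\Phi$ is smooth in $(\varepsilon,u,v)$ near $(0,u^*,v^*)$.

The map $v\mapsto(u^*-v)/\|u^*-v\|$ is a local diffeomorphism from this facet to the unit sphere of $c^\perp$. A nonzero linear function has a nondegenerate maximum on that sphere, so the maximum at $v^*$ is nondegenerate. By compactness and the implicit function theorem, $\Phi_\varepsilon(u,\cdot)$ has a unique maximizer $v_\varepsilon(u)$ for $(\varepsilon,u)$ near $(0,u^*)$. This maximizer and the maximum $M_\varepsilon(u)$ are smooth in $(\varepsilon,u)$.

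In polar coordinates about $c$, the map $v_0$ depends only on the direction, of which it is a local diffeomorphism near $u^*$. The radial derivative of $M_0$ at $u^*$ is $1+\gamma/\sqrt2$. Hence $(v_0,M_0)$ is a local diffeomorphism at $u^*$. For small $\varepsilon$, the image of $(v_\varepsilon,M_\varepsilon)$ therefore contains a neighborhood of $(v^*,0)$. Consequently, for every $x$ in a nonempty open subset of $\partial F$, there is $y\in F\setminus\partial F$ for which $\Phi_\varepsilon$ vanishes at $x$ and is negative at all other rim points.

It remains to show that $x$ is the only outcome that dominates $y$. Let $\hat x\in Y$ dominate $y$, and extend the segment from $y$ through $\hat x$ to $x'\in T(y)$, so that $\psi_\varepsilon(x')\ge1$. If $\psi_\varepsilon(x')>1$, then (1) and $\|y\|>\gamma y_{\min}$ yield a rim point at which $\Phi_\varepsilon>0$, a contradiction. Thus $x'\in\partial F$, and so $x'=x$. By regularity, $\psi_\varepsilon<1$ strictly between $y$ and $x$, which gives $\hat x=x$. □

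## 4 Characterization of the nondominated set

The following theorem covers two parameter ranges, for different reasons. For $\gamma=1$, an outcome remains dominated when its smallest component is decreased. For $\gamma\le1/3$, an outcome on the boundary of the nondominated set remains dominated when it moves away from a rim point that dominates it.

**Theorem 2** *Let $F\subset\mathbb R^m$ be a complete concave front, and let $0<\gamma\le1/3$ or $\gamma=1$. Then every point of $F\setminus N_\gamma(F)$ can be joined to $\partial F$ by a path in $F\setminus N_\gamma(F)$. In particular, the reduced homology group $\widetilde H_{m-2}(N_\gamma(F);\mathbb Z)$ vanishes.*

*Proof* Write $N=N_\gamma(F)$, and let $y\in F\setminus N$ with $y>0$.

*The case $\gamma=1$.* Let $x\in\partial F$ dominate $y$, and let $y_i=y_{\min}$. For $0<t\le y_i$, obtain $y(t)$ from $y$ by replacing its $i$th component by $t$, so that $y(t)_{\min}=t$. Put $d=y(t)-x$ and $L=\|d\|$. Some component $x_k$ vanishes, and hence $L\ge d_k\ge t$. The function $g(t)=\langle d,y(t)\rangle-Lt$ therefore satisfies

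$$g'(t)=t+d_i-L-\frac{t\,d_i}{L}=-\frac{(L-t)(L-d_i)}{L}\le0 .$$

Since $g(y_i)\ge0$, it follows that $y(t)-x\in D_1(y(t))$ for all $0<t\le y_i$.

As $\psi(y(t))\le1$, the point $\tilde y(t)=y(t)/\psi(y(t))\in F$ satisfies $\tilde y(t)\ge y(t)$. It has the same cone as $y(t)$, so it is dominated by $x$ as well. The path $\tilde y(t)$ reaches the rim at $t=0$.

*The case $\gamma\le1/3$.* Follow any path in $F$ from $y$ to the rim until it first meets $\partial F\cup\operatorname{cl}N$. Because $F\setminus N$ is closed, this part of the path consists of dominated points. It therefore suffices to treat $y\in\operatorname{cl}N\setminus N$ with $y>0$.

Put $r=\gamma y_{\min}$. Passing to the limit from nondominated points gives

$$\langle y-w,y\rangle\le r\|y-w\|\quad\text{for all }w\in F.\tag{3}$$

Let $x\in\partial F$ dominate $y$, and write $y-x=Lu$ with $L>0$ and $\|u\|=1$. By (3), $\langle u,y\rangle=r$. Define $\alpha\in(0,\pi/6)$ by $\sin\alpha=r/\|y\|$, and put $c=\cos2\alpha$.

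For every $k$, one has $y_k/\|y\|\ge3\sin\alpha\ge\sin3\alpha$, and thus $\angle(e^k,y)\le\pi/2-3\alpha$. A unit vector $v$ with $\langle v,y\rangle\le r$ has $\angle(v,y)\ge\pi/2-\alpha$. The triangle inequality for angles shows that

$$\|v\|=1,\ \ \langle v,y\rangle\le r\quad\Longrightarrow\quad v_k\le c\ \text{ for all }k.\tag{4}$$

Applying (4) to $u$ and an index $k$ with $x_k=0$ gives

$$Lc\ge Lu_k=y_k\ge3r.\tag{5}$$

Distinct points of $F$ are incomparable, so $u$ has a negative component, and the ray $y+tu$, $t\ge0$, leaves the orthant. Its radial projection is a path in $F$ from $y$ to the rim. Let $w=\lambda(y+tu)$, $t>0$, be a point of this path. Convexity and $\psi(x)=\psi(y)=1$ imply $0<\lambda\le1$.

Write $w-y=sv$ with $s>0$ and $\|v\|=1$. Then $v$ is a nonnegative combination of $u$ and $-y$, so

$$\angle(v,y)=\angle(u,y)+\angle(u,v)=\pi/2-\alpha+\angle(u,v).$$

In particular, $\langle v,y\rangle\le r$. By (3), also $\langle v,y\rangle\ge-r$, which gives $\angle(u,v)\le2\alpha$, or $\langle u,v\rangle\ge c$. Hence

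$$\langle w-x,w\rangle=\langle Lu+sv,\,y+sv\rangle\ge Lr+Lsc-sr+s^2 .$$

On the other hand, (4) gives $w_{\min}\le y_{\min}+sc$, so

$$\gamma\|w-x\|\,w_{\min}\le(L+s)(r+sc/3).$$

Subtracting and using (5) yields

$$\langle w-x,w\rangle-\gamma\|w-x\|\,w_{\min}\ge\tfrac23\,s\,(Lc-3r)+s^2(1-c/3)>0 .$$

Thus $x$ dominates every point of the path.

*The homology group.* Collapsing the rim to a point turns $F$ into a sphere $S^{m-1}$. In both cases, the complement $K$ of $N$ in this sphere is nonempty, compact and connected. By Alexander duality (Spanier 1966, Chap. 6), $\widetilde H_{m-2}(S^{m-1}\setminus K;\mathbb Z)$ is isomorphic to the reduced Čech cohomology of $K$ in degree zero, which vanishes. □

## 5 Construction of fronts with prescribed nondominated sets

The construction starts from a front on which all outcomes are dominated, but at least one of them only just. The first lemma deforms the front near such an outcome. Since the rim stays fixed, the function $\sigma$ in (2) does not change.

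The proof uses the standard logarithmic cutoff and two classical facts. Every open subset of $\mathbb R^n$ has the form $\{\eta>0\}$ for a smooth function $\eta\ge0$ (Whitney 1934). A quadratic form that is positive definite on the kernel of a linear form $\ell$ becomes positive definite after adding a large multiple of $\ell^2$ (see Debreu 1952).

**Lemma 1** *Let $\psi$ be a regular gauge with $\nabla\psi>0$ and $\sigma\ge\psi$ on the open orthant. Let $y^\circ>0$ be a unit vector with $\sigma(y^\circ)=\psi(y^\circ)$.*

(i) *If $\sigma$ is smooth near $y^\circ$, then for every open $U\subset\mathbb R^{m-1}$ there is a regular front $F$ with $N_\gamma(F)$ diffeomorphic to $U$.*

(ii) *Let $m\ge3$, and let $\sigma=\max\{\sigma_1,\sigma_2\}$ near $y^\circ$, where $\sigma_1,\sigma_2$ are smooth and $\sigma_1(y^\circ)=\sigma_2(y^\circ)$. Assume that the derivatives of $\sigma_1-\psi$ and $\sigma_2-\psi$ at $y^\circ$ have strictly opposite signs in some direction orthogonal to $y^\circ$. Then for every open $U\subset\mathbb R^{m-2}$ there is a regular front $F$ with $N_\gamma(F)$ diffeomorphic to $U\times\mathbb R$.*

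*Proof* All functions are restricted to $\Delta=\{u\in\mathbb R^m_+:\langle u,y^\circ\rangle=1\}$, and new gauges are obtained by homogeneous extension.

The first step is to find a smooth function $\tau\le\sigma$ near $y^\circ$ that has a positive definite Hessian and agrees with $\psi$ to first order at $y^\circ$. In case (i), take $\tau=\sigma$. This works because $\sigma-\psi$ attains its minimum $0$ at $y^\circ$.

In case (ii), minimality of $\max\{\sigma_1-\psi,\sigma_2-\psi\}$ at $y^\circ$ gives $\lambda\in[0,1]$ such that $\tau_0=\lambda\sigma_1+(1-\lambda)\sigma_2$ agrees with $\psi$ to first order at $y^\circ$. The sign assumption implies that $0<\lambda<1$, and that $\xi=\sigma_1-\sigma_2$ has a nonzero differential at $y^\circ$. On the hypersurface $\{\xi=0\}$, one has $\tau_0=\sigma\ge\psi$. Since $y^\circ$ is a critical point of $\tau_0-\psi$, the Hessian of this difference is positive semidefinite on $\ker d\xi(y^\circ)$. Thus the Hessian of $\tau_0$ is positive definite there. For large $C$, the function $\tau=\tau_0+C\xi^2$ has a positive definite Hessian at $y^\circ$, and near $y^\circ$,

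$$\sigma-\tau=\omega(\xi)\ge0,\qquad\text{where }\ \omega(\xi)=\max\{(1-\lambda)\xi,-\lambda\xi\}-C\xi^2 .$$

The second step joins $\tau$ to $\psi$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. With $R=\|u-y^\circ\|$, put

$$\chi(u)=\chi_0(\varepsilon\log R),\qquad\psi_0=(1-\chi)\psi+\chi\tau,$$

where $\chi(y^\circ)=1$. The function $\chi$ equals $1$ near $y^\circ$, and its support shrinks to $y^\circ$ as $\varepsilon\to0$. Its first and second derivatives are $O(\varepsilon/R)$ and $O(\varepsilon/R^2)$, while $\tau-\psi=O(R^2)$ and $\nabla(\tau-\psi)=O(R)$. Hence $\psi_0\to\psi$ in $C^1$, and uniformly

$$\nabla^2\psi_0=(1-\chi)\nabla^2\psi+\chi\nabla^2\tau+O(\varepsilon).$$

Fix a small $\varepsilon>0$. Then $\psi_0$ has a positive definite Hessian on $\Delta$. Its extension has a positive gradient on the open orthant and equals $\psi$ on the boundary. Thus $\psi_0$ is a regular gauge with the same function $\sigma$. Moreover, $\psi_0\le\sigma$ throughout, and $\psi_0=\tau$ on a small open ball $B$ about $y^\circ$.

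The third step inserts $U$. If $\eta\ge0$ is smooth with compact support in $B$ and $\varepsilon'>0$ is small, then $\psi_1=\psi_0+\varepsilon'\eta$ is again a regular gauge with the same $\sigma$. By (2), the nondominated set of its front is diffeomorphic to $\{\sigma<\psi_1\}$, which is a subset of $B$.

In case (i), choose $\eta$ so that $\{\eta>0\}$ is a diffeomorphic copy of $U$. Then $\{\sigma<\psi_1\}=\{\eta>0\}$.

In case (ii), choose coordinates $(\xi,\zeta)\in(-2\ell,2\ell)\times\mathbb R^{m-2}$ on a neighborhood of $y^\circ$ in $B$. Take $\ell$ so small that $\xi\,\omega'(\xi)>0$ for $0<|\xi|<2\ell$, and replace $U$ by a bounded diffeomorphic copy. Let $\eta=\eta_1(\zeta)\eta_2(\xi)$, where $\eta_1\ge0$ is positive exactly on $U$, and $\eta_2$ is a cutoff with values in $[0,1]$ and compact support in $(-2\ell,2\ell)$ that equals $1$ on $[-\ell,\ell]$. If $\varepsilon'\max\eta_1<\min\{\omega(-\ell),\omega(\ell)\}$, then

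$$\{\sigma<\psi_1\}=\{\omega(\xi)<\varepsilon'\eta_1(\zeta)\}=\{\zeta\in U,\ \xi_-(\zeta)<\xi<\xi_+(\zeta)\}$$

with smooth functions $\xi_-<0<\xi_+$ on $U$. This set is diffeomorphic to $U\times\mathbb R$. □

The fronts required by Lemma 1 are first constructed in the plane, with coordinates $(a,b)$. Let $0<\rho<1$, and write

$$\nu(\theta)=(\sin\theta,\cos\theta),\qquad\alpha=\alpha(\theta)=\arcsin(\rho\sin\theta).$$

On $[0,\pi/2]$, one has $0\le\alpha'\le\rho$. For $0<\theta<\pi/2$, consider the points $x\in\mathbb R^2_+$ with

$$\langle\nu(\theta)-x,\nu(\theta)\rangle\ge\rho\sin\theta\,\|\nu(\theta)-x\|.\tag{6}$$

This condition is equivalent to the two inequalities $\langle x,\nu(\theta\pm\alpha)\rangle\le\cos\alpha$. It defines a quadrilateral $Q(\theta)$ with vertices $0$, $(0,s(\theta))$, $\nu(\theta)$ and $(t(\theta),0)$, where

$$\begin{aligned}s(\theta)&=\frac{\cos\alpha}{\cos(\theta-\alpha)}=\cos\theta+\sin\theta\tan(\theta-\alpha),\\ t(\theta)&=\frac{\cos\alpha}{\sin(\theta+\alpha)}=\sin\theta+\cos\theta\cot(\theta+\alpha).\end{aligned}$$

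Equality holds in (6) at the three nonzero vertices.

**Lemma 2** *Let $0<\rho<1$. For every sufficiently small $\theta_0>0$, there are a regular gauge $\varphi(R\nu(\theta))=Rh(\theta)$ on $\mathbb R^2_+$ and a constant $c_0>0$ with*

$$\varphi\,\partial_a\varphi\ge c_0a,\qquad\varphi\,\partial_b\varphi\ge c_0b,\tag{7}$$

*such that $g_1=h(0)s-h$ and $g_2=h(\pi/2)t-h$ have the following properties.*

(i) *If $\rho>1/3$, then $g_1\ge0$ on $(0,\pi/2)$, $g_1(\theta_0)=0$, and $g_2(\theta_0)<0$.*

(ii) *If $\rho\le1/3$, then $g_1\ge0$ on $[\theta_0,\pi/2)$ and $g_2\ge0$ on $(0,\theta_0]$. Moreover, $g_1(\theta_0)=g_2(\theta_0)=0$ and $g_1'(\theta_0)>0>g_2'(\theta_0)$.*

*Proof* (i) The function $s$ is smooth on $[0,\pi/2]$, and $s(\theta)=\cos\theta+(1-\rho)\theta^2+O(\theta^4)$. Thus $s(0)=1$, $s'(0)=0$, and $(s+s'')(0)=2(1-\rho)$. Fix $\theta_1\in(0,\pi/2)$ with $s+s''>0$ on $[0,\theta_1]$.

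For $\theta_0<\theta_1$, choose a smooth function $\kappa>0$ on $[0,\pi/2]$ such that

$$\kappa=s+s''\ \text{ on }[0,\theta_0],\qquad\kappa\le s+s''\ \text{ on }[\theta_0,\theta_1],\qquad\int_{\theta_0}^{\pi/2}\kappa\le\theta_0^2 .$$

Then $I=\int_0^{\pi/2}\kappa=2(1-\rho)\theta_0+O(\theta_0^2)$. Define

$$h(\theta)=\cos\theta+\int_0^\theta\kappa(\vartheta)\sin(\theta-\vartheta)\,d\vartheta .$$

Then $h>0$ and $h+h''=\kappa>0$, which is the curvature condition. Furthermore,

$$\partial_a\varphi=\int_0^\theta\kappa(\vartheta)\cos\vartheta\,d\vartheta\ge(\min\kappa)\sin\theta,\qquad\partial_b\varphi=1-\int_0^\theta\kappa(\vartheta)\sin\vartheta\,d\vartheta\ge1-I .$$

For small $\theta_0$, therefore, $\varphi$ is a regular gauge that satisfies (7).

The function $s$ has the same integral representation as $h$, with $s+s''$ in place of $\kappa$. Hence $h=s$ on $[0,\theta_0]$ and $h\le s$ on $[0,\theta_1]$. On $[\theta_1,\pi/2]$, the difference $s(\theta)-\cos\theta$ has a positive minimum independent of $\theta_0$, whereas $h(\theta)-\cos\theta\le I$. For small $\theta_0$, this proves the assertions about $g_1$. Finally, as $\theta_0\to0$,

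$$g_2(\theta_0)\le I\,t(\theta_0)-s(\theta_0)\ \longrightarrow\ \frac{2(1-\rho)}{1+\rho}-1=\frac{1-3\rho}{1+\rho}<0 .$$

(ii) With $\alpha_0=\alpha(\theta_0)$, put

$$A=\sin\theta_0+\cos\theta_0\tan\alpha_0,\quad B=\cos\theta_0+\sin\theta_0\tan\alpha_0,\quad C=(1+\sin\theta_0+\cos\theta_0)\tan\alpha_0,$$

and define

$$\varphi(a,b)=(A-C)a+(B-C)b+C\sqrt{a^2+b^2}.$$

As $\theta_0\to0$, one has $A-C=(1-\rho)\theta_0+O(\theta_0^2)$, $B\to1$, and $C\to0$ with $C>0$. For small $\theta_0$, therefore, $\varphi$ is a regular gauge that satisfies (7).

Direct substitution gives $h(0)=B=1/s(\theta_0)$, $h(\pi/2)=A=1/t(\theta_0)$ and $h(\theta_0)=1$. Thus $g_1$ and $g_2$ vanish at $\theta_0$. Moreover,

$$\begin{aligned}g_1(\theta)/\sin\theta&=B\tan(\theta-\alpha)-(A-C)-C\tan(\theta/2),\\ g_2(\theta)/\cos\theta&=A\cot(\theta+\alpha)-(B-C)-C\tan(\pi/4-\theta/2).\end{aligned}$$

On $(0,\pi/2)$, the derivative of the first expression is at least $B(1-\rho)-C>0$, and that of the second is at most $C-A<0$. The remaining assertions follow. □

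**Theorem 3** (i) *Let $m\ge2$ and $1/3<\gamma<1$. For every open $U\subset\mathbb R^{m-1}$, there is a regular complete concave front $F\subset\mathbb R^m$ with $N_\gamma(F)$ diffeomorphic to $U$.*

(ii) *Let $m\ge3$ and $0<\gamma\le1$. For every open $U\subset\mathbb R^{m-2}$, there is a regular complete concave front $F\subset\mathbb R^m$ with $N_\gamma(F)$ diffeomorphic to $U\times\mathbb R$.*

*Proof* For $1/3<\gamma<1$, part (ii) follows from part (i). It thus suffices to verify the hypotheses of Lemma 1 in the following three cases, where $\rho=\gamma/\sqrt k$.

| Case | $\gamma$ | $k$ | Planar gauge $\varphi$ | Hypothesis to verify |
|---|---|---|---|---|
| A | $1/3<\gamma<1$ | $1$ | Lemma 2 (i) | Lemma 1 (i) |
| B | $\gamma=1$ | $2$ | Lemma 2 (i) | Lemma 1 (ii) |
| C | $\gamma\le1/3$ | $1$ | Lemma 2 (ii) | Lemma 1 (ii) |

Put

$$p=\frac{e^1+\dots+e^k}{\sqrt k},\qquad q=\frac{e^{k+1}+\dots+e^m}{\sqrt{m-k}},\qquad y^\circ=\sin\theta_0\,p+\cos\theta_0\,q .$$

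Fix $\theta_0$ so small that Lemma 2 applies and that the first $k$ components of $y^\circ$ are strictly smaller than the others. Write $\alpha_0=\alpha(\theta_0)$.

Every vector decomposes as $y=ap+bq+w'+w''$, where $w'\perp p$ is supported on the first $k$ coordinates and $w''\perp q$ on the others. For $y\in\mathbb R^m_+\setminus\{0\}$, one has $(a,b)\in\mathbb R^2_+\setminus\{0\}$ and $\gamma y_{\min}\le\rho a$. For $0<\delta\le c_0$, define

$$\psi(y)=\Big(\varphi(a,b)^2+\delta\|w'\|^2+\delta\|w''\|^2\Big)^{1/2}.$$

*Step 1: $\psi$ is a regular gauge.* The function $\psi^2$ is smooth on $\mathbb R^m_+\setminus\{0\}$ and has a positive definite Hessian there. For $j\le k$, (7) gives

$$\psi\,\partial_j\psi=\frac{\varphi\,\partial_a\varphi}{\sqrt k}+\delta\Big(y_j-\frac a{\sqrt k}\Big)\ge\delta y_j ,$$

and the same bound follows for $j>k$. Thus $\psi$ is strictly increasing, and $\nabla\psi>0$ on the open orthant.

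*Step 2: $\sigma\ge\psi$.* Let $y>0$, and put $a'=(a^2+\|w'\|^2)^{1/2}$ and $b'=(b^2+\|w''\|^2)^{1/2}$. Integrating (7) gives

$$\psi(y)^2\le\varphi(a',b)^2+\delta\|w''\|^2\le\varphi(a',b')^2.\tag{8}$$

Write $(a',b)=R\nu(\theta)$, and let $x=Rs(\theta)q+w''$. Since $Rs(\theta)\ge b$, the point $x$ lies on the boundary of the orthant. The numbers $\langle y-x,y\rangle$ and $\|y-x\|$ are the same as for the planar points $(a',b)$ and $(0,Rs(\theta))$. Equality in (6) therefore gives $\langle y-x,y\rangle=\rho a'\|y-x\|$, so $x\in T(y)$. If $g_1(\theta)\ge0$, then (8) yields

$$\psi(x)^2=\big(Rh(0)s(\theta)\big)^2+\delta\|w''\|^2\ge\varphi(a',b)^2+\delta\|w''\|^2\ge\psi(y)^2 .$$

Otherwise, Case C holds and $\theta<\theta_0$. Then $a'=a$, and $(a,b')=R'\nu(\theta')$ with $\theta'\le\theta$. The same planar comparison shows that $x=R't(\theta')p$ belongs to $T(y)$. Since $g_2(\theta')\ge0$, (8) gives $\psi(x)\ge\varphi(a,b')\ge\psi(y)$.

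*Step 3: the function $\sigma$ near $y^\circ$.* Let $r_0=\gamma y^\circ_{\min}=\rho\sin\theta_0$. For parameters $(y,r,\delta)$ near $(y^\circ,r_0,0)$, consider the problem

$$\text{maximize }\psi(x)\quad\text{subject to }x_{\min}=0,\quad G(x,y,r):=r\|y-x\|-\langle y-x,y\rangle\le0.\tag{9}$$

Its value for $r=\gamma y_{\min}$ is $\sigma(y)$.

First take the parameters $(y^\circ,r_0,0)$. If $x=ap+bq+w'+w''$ is feasible, then $(a,b)\in Q(\theta_0)$, and (6) is strict unless $w'=w''=0$. The strictly convex function $\varphi^2$ attains its maximum over $Q(\theta_0)$ only at vertices. By Lemma 2, these are $\nu(\theta_0)$, $(0,s(\theta_0))$ and, in Case C only, $(t(\theta_0),0)$. Since $y^\circ$ is not feasible, the maximizers of (9) are

$$x^1=s(\theta_0)q\qquad\text{and, in Case C only,}\qquad x^2=t(\theta_0)p .$$

The feasible sets are uniformly bounded and have a closed graph. Hence, for nearby parameters, the objective at feasible points outside any fixed neighborhoods of these maximizers stays below $h(\theta_0)$ by a fixed margin. It remains to solve (9) within small neighborhoods.

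Near $x^1$, use the coordinates $x_1,\dots,x_k\ge0$, $b$ and $w''$. At the base point,

$$\nabla_xG=\cos\alpha_0\,\big(\sin(\theta_0-\alpha_0)\,p+\cos(\theta_0-\alpha_0)\,q\big),$$

so $\partial_bG>0$. Locally, the constraint $G\le0$ thus reads $b\le\beta(x_1,\dots,x_k,w'',y,r)$ with a smooth function $\beta$. As $\psi$ increases with $b$, one may substitute $b=\beta$. Let $H$ be the resulting expression for $\psi^2$.

For $j\le k$, the derivative $\partial H/\partial x_j$ at the base point is a positive multiple of the derivative of $\varphi^2$ at $(0,s(\theta_0))$ along the edge toward $\nu(\theta_0)$. It is negative, because $\varphi^2$ is strictly convex and takes equal values at the ends of this edge. The sign persists nearby, so the local maximum requires $x_1=\dots=x_k=0$.

On this face, $H=h(0)^2\beta^2+\delta\|w''\|^2$. At the base point, $\nabla_{w''}G=0$ and $\nabla^2_{w''}G=(r_0/\|y^\circ-x^1\|)\,\mathrm{Id}$. Hence $\nabla_{w''}\beta=0$, and $\nabla^2_{w''}\beta$ is negative definite. By the implicit function theorem, $H$ has a unique maximizer in a fixed small neighborhood, and this maximizer depends smoothly on $(y,r,\delta)$. (If $m-k=1$, there is no variable $w''$ and this is immediate.)

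Denote the corresponding value of $\psi$ by $\Sigma_1(y,r)$, suppressing $\delta$. It is smooth. Since $\partial_rG>0$, one has $\partial_r\beta<0$ and thus $\partial_r\Sigma_1<0$. If $y$ lies in the plane spanned by $p$ and $q$, then $H$ is even in $w''$, and the unique maximizer has $w''=0$. In particular, for all small $\delta$,

$$\Sigma_1(y^\circ,r_0)=h(0)s(\theta_0)=\psi(y^\circ).$$

Near $x^2$ in Case C, one has $p=e^1$, and at the base point

$$\nabla_xG=\cos\alpha_0\,\big(\sin(\theta_0+\alpha_0)\,p+\cos(\theta_0+\alpha_0)\,q\big).$$

The constraint is now a smooth upper bound on $x_1$. After substituting this bound, the derivatives of $\psi^2$ with respect to $x_2,\dots,x_m$ are negative, by the same argument along the edge from $(t(\theta_0),0)$ to $\nu(\theta_0)$. The local maximum is therefore attained on the first axis. Its value $\Sigma_2(y,r)$ is smooth, and $\Sigma_2(y^\circ,r_0)=h(\pi/2)t(\theta_0)=\psi(y^\circ)$.

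*Step 4: the three cases.* Fix $\delta\in(0,c_0]$ small enough for Step 3, and let $y$ be near $y^\circ$.

In Case A, $\sigma(y)=\Sigma_1(y,\gamma y_1)$ is smooth, and Lemma 1 (i) applies.

In Case B, $y_{\min}=\min\{y_1,y_2\}$. Since $\Sigma_1$ decreases in $r$, it follows that $\sigma=\max\{\sigma_1,\sigma_2\}$ with $\sigma_i(y)=\Sigma_1(y,y_i)$. Both $\psi$ and $\Sigma_1(\cdot,r)$ are invariant under the exchange of $y_1$ and $y_2$. In the direction $e^1-e^2\perp y^\circ$, the derivatives of $\sigma_1-\psi$ and $\sigma_2-\psi$ at $y^\circ$ are therefore $\partial_r\Sigma_1<0$ and $-\partial_r\Sigma_1>0$. Lemma 1 (ii) applies.

In Case C, $\sigma=\max\{\sigma_1,\sigma_2\}$ with $\sigma_i(y)=\Sigma_i(y,\gamma y_1)$. Along the circle $y=\sin\theta\,p+\cos\theta\,q$, Step 3 gives $\sigma_i-\psi=g_i(\theta)$. Since $g_1'(\theta_0)>0>g_2'(\theta_0)$, Lemma 1 (ii) applies again. □

**Corollary 1** *For complete concave fronts $F\subset\mathbb R^m$, the following holds.*

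(i) *If $1/3<\gamma<1$, then the sets $N_\gamma(F)$ are, up to homeomorphism, exactly the open subsets of $\mathbb R^{m-1}$.*

(ii) *For $m=2$, every nonempty set $N_\gamma(F)$ is connected if and only if $\gamma\le1/3$ or $\gamma=1$.*

(iii) *Let $m\ge3$, and let $\gamma\le1/3$ or $\gamma=1$. The largest $n$ for which every open subset of $\mathbb R^n$ is homotopy equivalent to some $N_\gamma(F)$ is $n=m-2$. For $m=3$, the sets $N_\gamma(F)$ are, up to homeomorphism, exactly the disjoint unions of at most countably many open discs.*

*Proof* Part (i) follows from Theorem 3 (i) and the openness of (2). Part (ii) follows from (i) and Theorem 2.

In (iii), Theorem 3 (ii) gives $n\ge m-2$, and Theorem 2 excludes the homotopy type of $\mathbb R^{m-1}\setminus\{0\}$. For $m=3$, the proof of Theorem 2 shows that $N_\gamma(F)$ is an open subset of $S^2$ with a nonempty connected complement. Its components are therefore simply connected planar domains, and thus discs. Conversely, apply Theorem 3 (ii) to a union of disjoint open intervals. □

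## 6 Examples

The first example shows that a disconnected nondominated set already arises from very simple data.

*Example 1* Let $m=2$ and $\gamma=4/5$, and let $F$ be the polygonal line with vertices $z^2=(0,100)$, $v=(48,96)$ and $z^1=(240,0)$. By Proposition 1, only comparisons with $z^1$ and $z^2$ are needed.

| $y$ | $x$ | $\langle y-x,y\rangle$ | $\gamma\lVert y-x\rVert\,y_{\min}$ | $x$ dominates $y$ |
|---|---|---|---|---|
| $(36,97)$ | $z^1$ | $2065$ | $>5875$ | no |
| $(36,97)$ | $z^2$ | $1005$ | $>1036$ | no |
| $(48,96)$ | $z^1$ | $0$ | $>0$ | no |
| $(48,96)$ | $z^2$ | $1920$ | $<1882$ | yes |
| $(56,92)$ | $z^1$ | $-1840$ | $>0$ | no |
| $(56,92)$ | $z^2$ | $2400$ | $>2508$ | no |

The dominated vertex $v$ separates the two nondominated outcomes $(36,97)$ and $(56,92)$. Since $v_1<v_2$, the rule in Engau's Theorem 2 would compare $v$ only with $z^1$ and accept it. Hence, the restriction to $\gamma=1$ in that theorem cannot be dropped.

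The second example carries Engau's Example 4 over to any number of criteria.

*Example 2* Let $\psi(y)=\|y\|$. For distinct $x,y\in F$, one has $\langle y-x,y\rangle=\|y-x\|^2/2$, so $x$ dominates $y$ if and only if $\|y-x\|\ge2\gamma y_{\min}$. The maximum of $\|y-x\|^2$ over $x\in F$ is $2-2y_{\min}$. Therefore

$$N_\gamma(F)=\{y\in F:2\gamma^2y_{\min}^2+y_{\min}>1\}.$$

For $m=2$ and $\gamma=1$, this is Engau's arc $y_{\min}>1/2$. Since the maximum of $y_{\min}$ on $F$ is $1/\sqrt m$, the set is nonempty if and only if $2\gamma^2>m-\sqrt m$. For $m\ge4$, it is empty for every $0<\gamma\le1$.

## 7 Conclusion

This paper determines two limits of Engau's analysis of concave problems, within the class of complete fronts. His comparison with lexicographic optima extends to a comparison with the rim, and for three or more criteria no test set of smaller dimension works in general. The absence of holes seen in his examples holds for all complete concave fronts exactly when $\gamma\le1/3$ or $\gamma=1$. For all other values, the nondominated set can have the shape of any open subset of $\mathbb R^{m-1}$, even on smooth fronts of positive curvature.

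Three questions remain. First, Theorem 2 uses completeness, and no claim is made about holes in incomplete fronts with $m\ge3$. Second, for $m\ge4$ and $\gamma\le1/3$ or $\gamma=1$, Corollary 1 gives the sharp dimension but not a full list of homotopy types. Third, the criteria in the constructed fronts have very different ranges, and the threshold may change if all criteria are normalized to a common range.
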